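# On Additive Norm Penalties for Relative Entropy Updating

Claude

*Autonomous unpublished manuscript*

***Abstract*—A prior on a finite set can be updated toward moment constraints $Aw=b$ by minimizing relative entropy plus $\sigma$ times a norm of $Aw-b$. We ask when such updates add: when does updating with weight $\sigma$, and then with weight $\tau$, equal one update with weight $\sigma+\tau$, for every positive prior and every strictly feasible $b$? We answer this for every matrix $A$ and every norm. Up to scaling and merging of outcomes, the additive penalties are the error in a single moment, the Kuiper distance, a two-group variant of total variation, the maximum norm on four outcomes, and one explicit family that contains the Kolmogorov and total variation distances. These are also exactly the penalties for which two updates at half the exact-penalty threshold always satisfy the constraints. In particular, an $\ell_p$ penalty with $1<p<\infty$ is additive only when there is at most one independent moment.**

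***Index Terms*—Bregman iteration, exact penalty, Kolmogorov distance, Kuiper distance, moment constraint, relative entropy, total variation.**

## I. Introduction

Let $q$ be a strictly positive probability mass function (pmf) on $k$ outcomes, and let side information be given as $Aw=b$, with $A\in\mathbb R^{m\times k}$. When this information is not fully trusted, one may replace $q$ by the solution $U_\sigma q$ of

$$\underset{w}{\text{minimize}}\quad \sum_{j=1}^k w_j\log\frac{w_j}{q_j}+\sigma\|Aw-b\|\qquad\text{subject to}\quad \mathbf 1^Tw=1,\ w\ge0. \tag{1}$$

Friedlander and Gupta [1] studied (1) for the $\ell_p$ norms. They showed that the solution is an exponential tilt of $q$ whose parameter is bounded by $\sigma$. They also showed that the penalty is exact for strictly feasible $b$: once $\sigma$ passes a finite threshold $\sigma^*$, the solution is the minimizer $w^*$ of relative entropy under the hard constraints.

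It is tempting to read $\sigma$ as an amount of evidence. That reading is justified when the penalty is a linear function $\sigma f^Tw$. The update is then Bayes' rule with likelihood $e^{-\sigma f}$, and

$$U_\tau U_\sigma q=U_{\sigma+\tau}q. \tag{2}$$

For which norm penalties does (2) hold? Without it, two reports of the same moments give different estimates according to whether they are processed together or in turn. There is also a computational version of the question. If $\sigma<\sigma^*$, one can solve (1) repeatedly, with each solution as the next prior. This needs at least $\lceil\sigma^*/\sigma\rceil$ rounds to reach $w^*$. When are that many always enough?

The two questions have the same answer, a list of five types stated in Section II. No order on the outcomes is assumed, yet the Kolmogorov and Kuiper distances appear in the list. Section III reduces additivity to a condition on linear systems. Section IV verifies the condition for the five types, and Section V shows that there are no others. Section VI treats $\ell_p$ penalties, permutation-invariant penalties, and more general convex distortions.

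We consider only finite outcome sets and equality constraints. One-sided penalties for $Aw\le b$ are not classified here.

### A. Other Work on Repeated Updating

Campbell [2] solved (1) for one constraint. Bissiri, Holmes, and Walker [3] use a requirement like (2) to single out relative entropy when the loss is linear in $w$. Here the divergence is fixed and the loss varies. Giffin and Caticha [4] discuss sequential and simultaneous processing of hard constraints.

The closest work concerns a squared Hilbert norm in place of relative entropy. There, (2) corresponds to agreement between a regularization path and a gradient flow. Steidl *et al.* [5] proved such agreement for the total variation of a one-dimensional discrete signal. Burger *et al.* [6] gave a sufficient condition for polyhedral seminorms, and verified it for $\ell_1$ penalties under diagonal dominance. Bungert *et al.* [7] studied the related condition that subgradients of minimal norm be nonlinear eigenvectors. Our Condition 3.1 is that condition, imposed for all the inner products $\operatorname{Cov}_w$ at once. These papers give criteria and examples for one inner product. The main contribution here is the complete list of solutions for relative entropy.

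Repeating (1) is a form of Bregman iteration [8]. In the dual variables, each round minimizes a convex function over a ball of radius $\sigma$. This is the ball-proximal method of Gruntkowska *et al.* [9], whose analysis gives at most $\lceil(\sigma^*/\sigma)^2\rceil$ rounds for the $\ell_2$ norm. Richtárik and Li [10] obtain a linear bound with a dimension-dependent constant. For other norms, a round can increase the distance to the solution [11]. Murota and Shioura [12] prove exact step counts for steepest descent on L-convex functions.

Two ideas in our proofs come from elsewhere. Lemma 3.5 uses the fact that weighted least-squares solutions are averages of basic solutions (see [13]). The set families in Lemma 5.4 are of the kind studied by Cunningham and Edmonds [14]. We prove what we need in both cases.

### B. Definitions

Let $\mathbb R^k_0=\{r:\mathbf 1^Tr=0\}$. For a set $S$ of outcomes, let $1_S$ be its indicator and $r(S)=\sum_{j\in S}r_j$. Write $e_j=1_{\{j\}}$.

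The vector $b$ is *strictly feasible* if $b=A\hat w$ for some pmf $\hat w>0$. The penalty in (1) is then $\sigma D(w-\hat w)$, where the *distortion* $D(r)=\|Ar\|$ is a seminorm on $\mathbb R^k_0$. Every seminorm arises in this way.

A *test function* is a vector $g\in\mathbb R^k$ taken modulo constants. The test functions $A^Ty$, with $y$ in the dual unit ball, form a symmetric compact convex set $B$, and

$$D(r)=\max_{g\in B}g^Tr.$$

The maximizers form the subdifferential $\partial D(r)$. The *rank* of $D$ is $\dim B$. Faces of $B$ are nonempty, and a face is *proper* if it differs from $B$. If $B$ is a polytope, its proper faces are the sets $\partial D(r)$ with $D(r)=1$.

The first-order condition for (1) (compare [1, Corollary 4.4]) is

$$w=U_\sigma q\quad\Longleftrightarrow\quad w\propto q\,e^{-\sigma g}\ \text{ for some } g\in\partial D(w-\hat w). \tag{3}$$

It holds for any finite convex distortion. The hard-constrained solution $w^*$ is the feasible pmf of the form $w^*\propto qe^{-f}$ with $f\in\operatorname{span}B$. Since $\partial D(w^*-\hat w)=B$, the threshold is

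$$\sigma^*=\min\{\sigma\ge0: f\in\sigma B\}. \tag{4}$$

For a pmf $w>0$, the covariance $\operatorname{Cov}_w$ is an inner product on test functions. Put $(H_wg)_j=w_j(g_j-w^Tg)$, so that $f^TH_wg=\operatorname{Cov}_w(f,g)$. The *foot* of a face is the point of least $w$-variance in its affine hull.

## II. The Additive Distortions

A *cap* on a set $L$ of outcomes is a function of one of two forms. The first is

$$\kappa_L(r)=\sum_i|r(P_i)-r(N_i)|, \tag{5}$$

where the sets $P_i,N_i$ together partition $L$, and the $N_i$ may be empty. The second is

$$\kappa_L(r)=\max_{1\le i<\ell}\,\bigl|r(L_1\cup\dots\cup L_i)-r(L_{i+1}\cup\dots\cup L_\ell)\bigr|, \tag{6}$$

where $L_1,\dots,L_\ell$ partition $L$ and $\ell\ge2$. The cap on the empty set is zero.

**Definition 2.1 (The Five Types):** Let $Z_1,\dots,Z_n$ be a partition of the outcomes into nonempty *cells*, with $n\ge1$.

- **Type I (one moment):** $D(r)=|f^Tr|$ for some $f\in\mathbb R^k$.
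- **Type II (Kuiper):** $D(r)=\max_{i\le j}|r(Z_i\cup\dots\cup Z_j)|$.
- **Type III (two-group total variation):** the cells are divided into two groups, and $D(r)=\max_S|r(S)|$, where $S$ ranges over unions of cells from a single group.
- **Type IV (exceptional):** $n=4$ and $D(r)=\max_i|r(Z_i)|$.
- **Type V (capped Kolmogorov):** for disjoint, possibly empty sets $L\subseteq Z_1$ and $R\subseteq Z_n$,

$$D(r)=\max\Bigl\{\kappa_L(r),\ \max_{i<n}|r(Z_1\cup\dots\cup Z_i)|,\ \kappa_R(r)\Bigr\}.$$

The middle term in Type V is omitted when $n=1$. With no caps, Type V is the Kolmogorov distance. With one cell and one cap (5), it includes $\sum_j|r_j|$, which is twice the total variation distance.

**Theorem 2.2 (Classification):** Fix $A$ and the norm in (1). The following are equivalent, where 1)–3) are required for every positive prior $q$ and every strictly feasible $b$:

1. equation (2) holds for all $\sigma,\tau>0$;
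2. for every $\sigma>0$, repeated application of $U_\sigma$ first reaches $w^*$ after exactly $\lceil\sigma^*/\sigma\rceil$ rounds;
3. if $\sigma^*>0$, then $U_{\sigma^*/2}U_{\sigma^*/2}\,q=w^*$;
4. $D$ is a positive multiple of a distortion of one of Types I–V.

We call such a distortion *additive*. The implications 1) ⇒ 2) ⇒ 3) are immediate. The rest of the proof occupies Sections III–V.

## III. Criteria for Additivity

### A. A Variance Criterion

**Condition 3.1 (Least Variance):** For every pmf $w>0$ and every face $\Phi$ of $B$, the point $y$ of least $w$-variance in $\Phi$ satisfies

$$\operatorname{Cov}_w(g,y)\le\operatorname{Var}_w(y)\qquad\text{for all } g\in B. \tag{7}$$

Minimality gives the reverse inequality for $g\in\Phi$. Under Condition 3.1, equality therefore holds on $\Phi$, and $y$ is the foot of $\Phi$.

**Lemma 3.2 (Two Half Steps):** Statement 3) of Theorem 2.2 implies Condition 3.1.

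*Proof:* If $\Phi=B$, then $y=0$ and (7) holds. Otherwise $y$ lies on the relative boundary of $B$. Take $b=Aw$ and $q\propto we^{\epsilon y}$. Then $w^*=w$, and $\sigma^*=\epsilon$ by (4).

Let $g_\epsilon,g'_\epsilon\in B$ be the test functions in (3) for the two updates. Because the second update ends at $w$, we have $y=(g_\epsilon+g'_\epsilon)/2$. Both functions thus lie in the face $\Phi$. The intermediate pmf is $w_\epsilon\propto we^{\epsilon g'_\epsilon/2}$, and $g_\epsilon\in\partial D(w_\epsilon-w)$.

Let $\epsilon\to0$ along a sequence for which $g_\epsilon\to g$ and $g'_\epsilon\to g'$. Then $2(w_\epsilon-w)/\epsilon\to H_wg'$, so

$$\operatorname{Cov}_w(f,g')\le\operatorname{Cov}_w(g,g')\qquad\text{for all } f\in B. \tag{8}$$

The variance on the segment $[g,g']$ is least at its midpoint $y$, so $g$ and $g'$ have equal variance. Taking $f=g'$ in (8) gives $\operatorname{Var}_w(g-g')\le0$. Hence $g=g'=y$, and (8) is (7). □

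Write $\rho_{jl}=D(e_j-e_l)$ for the *distance* between two outcomes.

**Lemma 3.3 (Vertices):** Under Condition 3.1, $B$ is a polytope, and every vertex $y$ satisfies

$$|y_j-y_l|\in\{0,\rho_{jl}\}\qquad\text{for all } j,l. \tag{9}$$

*Proof:* Apply (7) to an extreme point $y$, and let $w$ tend to the uniform pmf on $\{j,l\}$. This gives $(g_j-g_l)(y_j-y_l)\le(y_j-y_l)^2$ for all $g\in B$, which implies (9). Only finitely many test functions satisfy (9). □

**Lemma 3.4 (Additivity):** Condition 3.1 implies statement 1) of Theorem 2.2.

*Proof:* We construct a path $w_t\propto qe^{-f_t}$ with $f_0=0$. Let $\Phi=\partial D(q-\hat w)$, and let $\dot f_t=y_t$, the foot of $\Phi$ for $w_t$. The foot depends smoothly on $w_t$ and lies in $\Phi$, so this equation has a solution for all time. For $g\in\Phi$,

$$\frac{d}{dt}\,g^T(w_t-\hat w)=-\operatorname{Cov}_{w_t}(g,y_t)=-\operatorname{Var}_{w_t}(y_t).$$

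The right side does not depend on $g$. Thus $\partial D(w_t-\hat w)=\Phi$ until another vertex attains the maximum. If that happens, the subdifferential becomes a strictly larger face, and we continue with that face. There are finitely many such changes.

The faces $\Phi_t=\partial D(w_t-\hat w)$ increase with $t$. For $s<t$, it follows that $f_t-f_s=\int_s^ty_u\,du\in(t-s)\Phi_t$. By (3), $w_t=U_{t-s}w_s$, which proves (2). □

This proof uses only $\mathbf 1^T\hat w=1$. An additive distortion therefore satisfies (2) for every $b$ in the affine hull of the columns of $A$, including infeasible $b$.

### B. A Criterion in Terms of Basic Solutions

Associate with each proper face $\Phi$ the linear system

$$\mathbf 1^Tx=0,\qquad g^Tx=1\quad(g\in\Phi). \tag{10}$$

A solution of a linear system is *basic* if the columns indexed by its support are linearly independent. Equivalently, it is the only solution that vanishes outside that support.

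**Lemma 3.5 (Basic Solutions):** $D$ is additive if and only if $B$ is a polytope and, for every proper face, every basic solution $x$ of (10) has $D(x)=1$.

*Proof:* Every solution has $D(x)\ge1$. Let $y$ be the foot of $\Phi$, and set $x_w=H_wy/\operatorname{Var}_w(y)$. This vector solves (10). It minimizes $\sum_jx_j^2/w_j$ among the solutions, because the gradient at $x_w$ lies in the span of $\Phi$ and $\mathbf 1$. Moreover, $D(x_w)=1$ exactly when $y$ satisfies (7).

Suppose that Condition 3.1 holds and $x$ is basic. Let $w$ tend to the uniform pmf on the support of $x$. Comparison with $x$ shows that $\sum_j(x_w)_j^2/w_j$ stays bounded. Thus $x_w$ stays bounded, and its limit points are solutions vanishing outside the support of $x$. Hence $x_w\to x$ and $D(x)=1$.

For the converse, intersect the solution set with a closed orthant containing $x_w$. The vertices of this polyhedron are basic solutions. Write $x_w=x'+x''$, where $x'$ is a convex combination of vertices and $x''$ is a recession direction. Both lie in the orthant, so minimality of $x_w$ forces $x''=0$. Hence $D(x_w)=1$, and the foot of every proper face satisfies (7). The least-variance point of a face is the foot of the smallest face containing it. Condition 3.1 follows. □

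**Lemma 3.6 (Inheritance):**

1. Additivity is unaffected by merging two outcomes with $\rho_{jl}=0$.
2. If $D$ is additive, so is its restriction to vectors supported on a set $T$ of outcomes.
3. Suppose that $D$ is additive and is a norm on $\mathbb R^k_0$. If $x$ is a vertex of its unit ball and $x_j\ne0$, then $e_j/x_j\in B$.

*Proof:* (Part 1) Such outcomes have identical columns in (10), so a basic solution uses at most one of them.

(Part 2) The test functions of the restricted distortion are the restrictions of those in $B$. Each of its proper faces is the restriction of some $\partial D(r)$ with $r$ supported on $T$. A basic solution for the former is a basic solution for the latter.

(Part 3) The facet $\partial D(x)$ has affine hull $\{g:g^Tx=1\}$. Its foot has components $(x_l/w_l)/\sum_i(x_i^2/w_i)$ and lies in $B$. Let $w_j\to0$ with the other weights bounded below. □

## IV. The Five Types Are Additive

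Each type is a maximum of finitely many linear functions. Fix $r$ with $D(r)=1$, and call such a function *tight* if it equals one at $r$. System (10) sets the tight functions equal to one. We must show that each basic solution $x$ has $D(x)\le1$.

### A. Types I–IV

Type I is immediate. For the next three types, merge each cell into one outcome.

For Type II, arrange the outcomes on a circle. Then $D(x)$ is the largest partial sum of $x$ minus the smallest. Mark the positions at which the partial sums of $r$ are largest or smallest. System (10) prescribes the total of $x$ on each arc between consecutive marks. A basic solution has at most one nonzero entry per arc. Its partial sums thus take only two values, which differ by one.

For Type III, consider four sets: the outcomes in each group where $r>0$, and those in each group where $r<0$. Call one of these sets tight if its total has absolute value one. Besides $\mathbf 1^Tx=0$, the system prescribes the totals on the tight sets and forces certain other entries to vanish. If two sets of the same sign are tight, then all four are, since $\mathbf 1^Tr=0$. A basic solution then has one entry $+1$ and one entry $-1$ in each group, and no others. Otherwise it has the form $e_j-e_l$. In both cases $D(x)=1$.

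For Type IV, if two entries of $r$ equal $1$, or two equal $-1$, then all four have absolute value one and $x=r$. Otherwise $x$ has the form $e_j-e_l$.

### B. Type V

**Lemma 4.1 (Caps):** Let $\kappa_L(r)=1$, and consider the equations on $x\in\mathbb R^L$ given by the tight functions of $\kappa_L$.

1. Every basic solution has $\kappa_L(x)=1$ and $x(L)=\pm1$.
2. If the equation $x(L)=t$ is added, with $|t|\le1$, every basic solution of the enlarged system has $\kappa_L(x)=1$.

*Proof:* For (5), put $v_i(x)=x(P_i)-x(N_i)$ and $I=\{i:v_i(r)\ne0\}$. The equations are equivalent to

$$\sum_{i\in I}\operatorname{sign}(v_i(r))\,v_i(x)=1,\qquad v_i(x)=0\quad(i\notin I).$$

Each outcome occurs in exactly one equation, with coefficient $\pm1$. A basic solution is therefore $\pm e_j$, which proves Part 1.

In Part 2, the first equation involves at most one nonzero entry $x_+$ with coefficient $+1$, and at most one, $x_-$, with coefficient $-1$. We have $x_+-x_-=1$ and $\kappa_L(x)\le|x_+|+|x_-|$. If either entry vanishes, we are done. If neither does, no other entry is nonzero. Indeed, an equation $v_i(x)=0$ would then contribute two columns with opposite coefficients, whose sum equals the sum of the first two columns. Thus $x_++x_-=t$, and $|x_+|+|x_-|=1$.

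For (6), put

$$h_i=x(L_1\cup\dots\cup L_i)-x(L_{i+1}\cup\dots\cup L_\ell),\qquad 0\le i\le\ell,$$

so that $h_\ell=-h_0=x(L)$. The equations prescribe $h_i=\pm1$ at certain interior indices, which divide $L$ into consecutive groups. Equivalently, they prescribe the total of each inner group and the difference of the totals of the two outer groups.

A basic solution has at most one nonzero entry per group and vanishes on one outer group. The latter fact gives $x(L)=\pm1$. The former shows that $h_i$ changes at most once across each group, so every $h_i$ is $\pm1$. In Part 2 there is again at most one nonzero entry per group, and $|h_0|=|h_\ell|\le1$. Hence every $|h_i|\le1$. □

Now let $x$ be a basic solution for Type V. Call a cap *active* if it equals one at $r$, and call an outcome *free* if it belongs to no active cap. The tight partial sums divide the cells into consecutive groups, each with a prescribed total. At most one free outcome per group is in the support of $x$.

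We claim that each active cap, say the one on $L$, satisfies

$$\kappa_L(x)=1,\qquad |x(L)|\le1. \tag{11}$$

There are three cases for the group containing $L$.

- *The support includes a free outcome of the group.* Any dependence among the support columns of the cap equations could be balanced using that outcome. Thus $x|_L$ is basic for the cap equations alone, and Part 1 of the lemma applies.
- *It does not, and the group contains one active cap.* Then $x(L)$ is the prescribed total of the group, which is $0$ or $\pm1$. Part 2 applies.
- *It does not, and the group contains two active caps.* Then there is only one group, and $x(L)=-x(R)$. At least one of $x|_L$ and $x|_R$ is basic for its own cap equations, since two dependences could be combined into one of total zero. Part 1 gives $x(L)=-x(R)=\pm1$, and Part 2 applies to both caps.

Finally, form the running sum of $x$, taking $L$ first, then the other outcomes cell by cell, and $R$ last. This sum is zero at both ends and is $\pm1$ at each tight partial sum. By (11), it lies in $[-1,1]$ just after an active $L$ and just before an active $R$. Outside active caps, it changes at most once between consecutive positions of these kinds. All partial sums in the definition of Type V therefore lie in $[-1,1]$. An inactive cap contains at most one nonzero entry, of absolute value at most one. Hence $D(x)\le1$.

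## V. There Are No Other Additive Distortions

Let $D$ be additive. Rank at most one gives Type I, so assume that the rank is at least two. After merging outcomes, all distances between distinct outcomes are positive. In this section, $a,b,c,d,z$ denote outcomes.

### A. Distances Between Outcomes

**Lemma 5.1 (Two Distances):** Scale $D$ so that the least distance is one. The outcomes then fall into at least two *classes*, with distance two within a class and distance one between classes. Each vertex of $B$ is either the indicator of a union of classes, or

$$1_S-1_{C\setminus S} \tag{12}$$

for a nonempty proper subset $S$ of a class $C$.

*Proof:* We first show that every triangle is equilateral or has sides $t,t,2t$.

Suppose that no vertex takes three values on $\{a,b,c\}$. All pairs are separated by vertices, so two of the outcomes are each separated from the other two by some vertex. By (9), the triangle is equilateral.

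Suppose instead that a vertex has $g_a<g_b<g_c$, with gaps $\alpha$ and $\beta$. By (9), the distances are $\alpha,\beta,\alpha+\beta$. Assume $\alpha\ne\beta$. Then (9) shows that on this triple every vertex is constant or agrees with $\pm g$ up to a constant. Choose a vertex $g'\ne\pm g$.

- If $g'$ is constant on the triple, it takes another value at some $z$. This outcome is at a common distance $\gamma$ from $a,b,c$. Hence $g_a,g_b,g_c\in\{g_z-\gamma,g_z,g_z+\gamma\}$.
- Otherwise we may assume that $g'=g$ on the triple and $g'_z\ne g_z$ for some $z$. Then (9) gives $g_a,g_b,g_c\in\{g_z,g'_z,(g_z+g'_z)/2\}$.

Both cases give $\alpha=\beta$, a contradiction. This proves the assertion about triangles.

If $\rho_{ab}=1$, every other outcome has distances $\{1,1\}$ or $\{1,2\}$ from $a,b$. Thus every outcome belongs to a pair at distance one, and all distances are one or two. No triangle has sides $2,2,1$, which gives the classes.

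By (9), a vertex that is nonconstant on a class $C$ takes two values there, which we may shift to $\pm1$. Its values outside $C$ are within one of both, so they vanish. A vertex that is constant on every class has all differences in $\{0,\pm1\}$, so it is an indicator. □

### B. Equal Distances

Suppose that all distances are one. Then $D(r)=\max_Sr(S)$ over a family of nonempty proper sets, which we call *sides*. A side and its complement form a *cut*. We call such an additive $D$ a *cut distortion*.

The nonconstant indicators are vertices of $\{g:\max g-\min g\le1\}$, which contains $B$. Thus every nonconstant indicator in $B$ is a vertex of $B$. The restriction of $D$ to two or more outcomes is again a cut distortion, whose sides are the nontrivial traces of the original sides.

On four outcomes, a *split* is a division $ab|cd$ into pairs, which may or may not be a cut. We say that $c$ is *between* $a$ and $b$ if no cut separates $c$ from both. At most one member of a triple is between the other two. A *chain* is a cut distortion whose cuts are given by the initial segments of a linear order; this is the Kolmogorov distance.

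**Lemma 5.2 (Four Outcomes):** On four outcomes, either all singletons are sides, or, after relabeling, the cuts are one of the following:

- the chain $1|234,\ 12|34,\ 123|4$;
- the *square* $12|34,\ 14|23$;
- the *diamond* $12|34,\ 14|23,\ 1|234,\ 3|124$.

*Proof:* If the rank is at most two, two cuts separate all four outcomes. They must be splits, and their span contains no other cut. This is the square.

Suppose that the rank is three and $\{4\}$ is not a side. By Lemma 3.6, Part 3, no vertex $x$ of the unit ball has $0<|x_4|\le1$. This has two consequences.

(i) A singleton $\{i\}$ cannot be a side if both splits separating $i$ from $4$ are cuts. Otherwise $e_4-e_i$ would be a vertex.

(ii) If a split $4i|jl$ is absent, the singletons $\{1\},\{2\},\{3\}$ cannot all be sides. Otherwise $e_4+e_i-e_j-e_l$ would be a vertex.

If all three splits are cuts, (i) excludes every singleton. Then $(3,-1,-1,-1)/2$ is a vertex, which is impossible.

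If exactly two are cuts, label them $12|34$ and $14|23$. By (i), $\{2\}$ is not a side. Rank three requires one of $\{1\},\{3\}$, and the same argument as in (i) then requires both. This is the diamond.

If at most one split is a cut, (ii) and the rank leave exactly one split and two singletons, one from each pair. This is the chain. □

In a square or diamond, if $c$ is between $a$ and $b$, then so is the fourth outcome $z$, and both $ac|zb$ and $az|cb$ are cuts. Also, no outcome is the middle of two triples.

**Lemma 5.3 (Chains):** If some four outcomes form a chain, then $D$ is a chain.

*Proof:* Let $1,2,3,4$ form a chain in this order, and let $z$ be a fifth outcome. By Lemma 5.2, any four of these five form a chain, square, or diamond. We exclude the last two.

Suppose that $\{1,2,3,z\}$ is a square or diamond. Then $z$ is between $1$ and $3$. A cut separating $3$ from $4$ puts $1$, and hence $z$, with $3$. Thus $3$ is between $z$ and $4$, as well as between $2$ and $4$. The set $\{2,z,3,4\}$ must be a chain ending in $3,4$. One of $2,z$ is then between the other and $3$, contrary to the cuts $12|z3$ and $1z|23$. Hence $\{1,2,3,z\}$ is a chain, and by symmetry so is $\{2,3,4,z\}$.

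Suppose that $\{1,2,4,z\}$ is a square or diamond, with cuts $1z|24$ and $12|z4$. The first extends to $1z|234$. In the chain $\{1,2,3,z\}$, the outcome $2$ is therefore between $z$ and $3$. The second cut must then extend to $123|z4$. In the chain $\{2,3,4,z\}$, this puts $3$ between $2$ and $z$, a contradiction. The set $\{1,3,4,z\}$ is symmetric.

Exchanging one outcome at a time shows that every four outcomes form a chain. Consequently, no two cuts *cross*, meaning that they divide the outcomes into four nonempty parts. Also, no three sides are pairwise disjoint.

Let $S_0$ be a minimal side. Since cuts do not cross, each has a side containing $S_0$. If two such sides were not nested, their complements and $S_0$ would be three disjoint sides. These sides are therefore nested. They separate all outcomes, so they form a chain. □

**Lemma 5.4 (Closure):** Suppose that no outcome is between two others.

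1. If sides $S,S'$ intersect and do not cover all outcomes, then $S\cup S'$ and $S\cap S'$ are sides.
2. Let $a\in S$ and $c\notin S$. If, for all $b\in S$ and $d\notin S$, some side contains $a,b$ and avoids $c,d$, then $S$ is a side. In particular, all singletons are sides.
3. If the split $ab|cd$ is absent, then on any five outcomes $a,b,c,d,z$ exactly one of $\{a,z\},\{b,z\}$ is a side.

*Proof:* We may assume that there are at least three outcomes. Every edge of $B$ joins nested sides. To see this, suppose that an edge joins $S,S'$, with $a\in S\setminus S'$ and $b\in S'\setminus S$. The two sides are not complementary, since the edge is a proper face. Choose $c$ in both or in neither. One of $\pm(e_a+e_b-2e_c)$ is then a basic solution for the edge. Some cut separates $c$ from $a,b$, so this solution has distortion two, contrary to Lemma 3.5.

(Part 1) Let $r$ be the uniform pmf on $S\cap S'$ minus the uniform pmf on $(S\cup S')^c$. The vertices of $\partial D(r)$ are the sides $V$ with $S\cap S'\subseteq V\subseteq S\cup S'$. On this face, $|V|$ is the value of the linear function $g\mapsto\sum_j(g_j-g_d)$, where $d\notin S\cup S'$.

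An inclusion-maximal $V$ has only smaller neighbors in the face. It is therefore the unique maximizer of this linear function. So there is only one maximal $V$, and it equals $S\cup S'$. Complementation gives the intersection.

(Part 2) Intersect the given sides over $d$, and then take the union over $b$.

(Part 3) Restrict to the five outcomes, and for small $\epsilon>0$ put

$$r=e_a+e_b-e_c-e_d+\epsilon\,(4e_z-e_a-e_b-e_c-e_d).$$

The sets $\{a,z\}$ and $\{b,z\}$ have total $1+3\epsilon$. The complements of $\{c\}$ and $\{d\}$ are sides with total $1+\epsilon$. Every other side has a smaller total. If both or neither of the first two sets were sides, $\partial D(r)$ would be an edge joining sides that are not nested. □

**Lemma 5.5 (No Betweenness):** Suppose that no outcome is between two others. If no split of any four outcomes is absent, then $D$ is total variation. Otherwise $D$ is of Type II, III, or IV.

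*Proof:* The first assertion follows from Lemma 5.4, Part 2. For four outcomes, the cases of two, one, and zero splits give Types II, III, and IV. Assume that there are at least five outcomes.

*Five outcomes.* Let $ab|cd$ be absent and add an outcome $z$. Form the graph whose edges are the two-element sides on these five outcomes. Two disjoint pairs give an absent split exactly when both are nonedges. By Lemma 5.4, Part 3, the fifth outcome is then adjacent to exactly one member of each pair.

Label the outcomes so that $z$ is adjacent to $a$ and $c$. The nonedges $zb,cd$ show that $a$ is adjacent to exactly one of $c,d$. The nonedges $zd,ab$ show that $c$ is adjacent to exactly one of $a,b$. There are two possibilities.

- If $ac$ is an edge, closure makes $\{a,c,z\}$ a side. The graph is the triangle $acz$ together with the edge $bd$. Four outcomes containing the triangle have three splits, and the other four-element sets have one.
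- If $ac$ is not an edge, then $ad$ and $cb$ are edges. The nonedges $ac,zb$ force the edge $db$. The graph is a five-cycle, and every four outcomes have exactly two splits.

*Some four outcomes have exactly two splits.* By exchanging one outcome at a time, all four-element sets do. Choose a minimal side $S$ with $2\le|S|\le k-2$. Some cut crosses it and, by closure, divides it into two sides. Minimality gives $S=\{c,d\}$ for some $c,d$.

For any two other outcomes $a,b$, exactly one of $ca|bd$ and $cb|ad$ is a cut. The sides containing $c$ but not $d$ are therefore nested and separate all outcomes. They are the initial segments of an order $c=1,2,\dots,k=d$. Intersecting $[1,j]$ with $[2,k-1]$, and then with $[i,k]$, shows that every interval $[i,j]$ with $2\le i\le j<k$ is a side. Hence all proper arcs of the circle are sides. Any further side would give a third split on some four outcomes. This is Type II.

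*No four outcomes have exactly two splits.* Then some four have exactly one. Choose a maximal pair of disjoint sets $X,Y$, each of size at least two, such that $ac|bd$ is the only split on $\{a,c,b,d\}$ whenever $a,c\in X$ and $b,d\in Y$ are distinct.

Suppose that $z\notin X\cup Y$. The graph on $a,c,b,d,z$ has triangle $acz$ or triangle $bdz$. The first alternative holds exactly when $\{a,c,z,b\}$ has three splits, and also exactly when $\{a,z,b,d\}$ has one. It is therefore unchanged by replacing $d$ or $c$ and, by symmetry, $b$ or $a$. The same alternative holds for all choices, so $z$ can be added to $X$ or to $Y$. This contradicts maximality.

Thus $X,Y$ partition the outcomes. The same five-outcome graphs show that three outcomes from one part and one from the other have all three splits. By Lemma 5.4, Part 2, every nonempty subset of $X$ or of $Y$ is a side. No cut divides both parts, by their definition. This is Type III. □

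**Lemma 5.6 (Opposite Outcomes):** Suppose that some outcome is between two others, but no four outcomes form a chain. Then $2D$ is a cap (5) on the set of all outcomes, with at least one nonempty $N_i$.

*Proof:* If some outcome is between $a$ and $b$, then every other outcome is, by Lemma 5.2. Every cut thus separates $a$ from $b$. Call such outcomes *opposite*. An outcome has at most one opposite, since two would not be separated from each other.

Fix an opposite pair $a,b$. Let $T$ contain $a$, one member of every other opposite pair, and all unpaired outcomes. Let $T'$ be $T$ with $a$ replaced by $b$. Lemma 5.4 applies to both sets.

The singleton sides on $T'$ show that $T$ itself, and each $\{a,j\}$ with $j\in T\setminus\{a\}$, are traces on $T$ of sides of $D$. So is $\{a\}$. Unions and complements now show that every subset of $T$ is such a trace. A side is determined by its trace on $T$. Hence

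$$2D(r)=\sum_{j\in T}|r_j-r_{j'}|,$$

where $j'$ is the opposite of $j$, and $r_{j'}$ is omitted if $j$ is unpaired. □

Lemmas 5.3, 5.5, and 5.6 show that every cut distortion is a multiple of one of Types II–V.

### C. Unequal Distances

**Lemma 5.7 (Large Classes):** If a class in Lemma 5.1 has more than one outcome, then $D$ is of Type V.

*Proof:* Call such a class *large*.

*Step 1: The classes can be ordered so that all large classes are at the ends, and every indicator vertex is given by an initial or final segment.*

This is clear for two classes. Otherwise restrict to one representative of each class, which gives a cut distortion. Let $c$ represent a large class, and let $d$ be another member of that class.

Suppose that two sides containing $c$ are not nested. Then there are representatives $a,b$ such that $e_a$ and $e_b$ belong to the restriction of $B$ to $\{c,d,a,b\}$. So does $e_c-e_d$. By Lemma 5.1, the only other possible nonzero restrictions of vertices are the negatives of these and $\pm(e_c+e_d)$. The restricted distortion is thus a norm, and

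$$\tfrac12(e_c-e_d)+e_a-e_b$$

is a vertex of its unit ball. Lemma 3.6, Part 3, gives $D(e_c-e_a)\ge2$, which is false. The representatives therefore form a chain with $c$ at one end. This applies to every large class.

*Step 2: On a large class $C$, the cut distortion obtained by restricting $D/2$ is a chain, is of the form in Lemma 5.6, or is total variation.*

Otherwise, by Lemmas 5.4 and 5.5, there are $a,b,c,d\in C$ on which all singletons are sides and $ab|cd$ is absent. Add an outcome $z\notin C$, and normalize test functions to vanish at $z$. On these five outcomes, the restriction of $B$ is generated by sign vectors on $\{a,b,c,d\}$. They include the four linearly independent vectors with a single minus sign.

The restricted distortion is therefore a norm, and $(e_a+e_b-e_c-e_d)/2$ is a vertex of its unit ball. Lemma 3.6, Part 3, gives $D(e_a-e_z)\ge2$, again false.

In the first two cases of Step 2, the vertices (12) for $C$ define a cap (6) or (5), respectively. In the remaining case, $|C|\ge3$ and they are all the nonconstant sign vectors on $C$. To obtain the cap $\sum_{j\in C}|r_j|$, we also need $1_C\in B$.

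*Step 3: In that case, $1_C$ is a vertex.*

Suppose not, and let $C'$ be the class next to $C$ in the order. Choose distinct $a,b,c\in C$. Let $r$ be the uniform pmf on $C\setminus\{a,b\}$ minus the uniform pmf on $C'$. All indicator vertices vanish at $r$. Vertices (12) for other classes have absolute value less than one there. Thus $\partial D(r)$ is the triangle with vertices

$$1_C-2e_a,\qquad 1_C-2e_b,\qquad 1_C-2e_a-2e_b.$$

The vector $e_c-(e_a+e_b)/2$ is a basic solution for the edge joining the first two. The third takes the value two on it, contrary to Lemma 3.5.

Finally, let the cells be the unions of consecutive classes that no indicator vertex separates. The indicator vertices give the partial sums in Type V, and the large classes give its caps. □

This completes the proof of Theorem 2.2.

## VI. Special Cases and Extensions

### A. The $\ell_p$ Penalties

**Corollary 6.1 ($\ell_p$ Distortion):** Let $D(r)=\|Ar\|_p$.

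1. For $1<p<\infty$, $D$ is additive if and only if the columns of $A$ lie on an affine line.
2. Let $p=1$, and let the rows of $A$ together with $\mathbf 1^T$ be linearly independent. Then $D$ is additive if and only if every difference of two columns is a multiple of some $e_i$ or $e_i\pm e_l$.

*Proof:* (Part 1) A strictly convex norm is polyhedral only in dimension at most one.

(Part 2) Here $B$ is a linear copy of the cube $[-1,1]^m$. For a difference $v$ of two columns, (9) says that $|s^Tv|\in\{0,\|v\|_1\}$ for every sign vector $s$. Flipping one sign of a maximizer shows that each nonzero $|v_i|$ equals $\|v\|_1$ or $\|v\|_1/2$. This is the stated form.

Conversely, let $a_j$ be the columns. The covariance matrix

$$M=\sum_{j<l}w_jw_l(a_j-a_l)(a_j-a_l)^T$$

is then diagonally dominant. Let $y$ minimize $y^TMy$ on a face of the cube. Optimality gives $(My)_i=0$ when $|y_i|<1$, and dominance gives $y_i(My)_i\ge0$ when $|y_i|=1$. These relations imply (7). □

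### B. Distances Between Distributions

**Corollary 6.2 (Permutation Invariance):** Let $k\ge2$. Up to scale, total variation is the only nonzero additive seminorm invariant under all permutations of the outcomes, except that $\max_j|r_j|$ also qualifies when $k=4$.

*Proof:* The case $k=2$ is immediate. For $k\ge3$, invariance makes all distances equal and positive, and it excludes betweenness. Any four outcomes have all three splits or none. By Lemma 5.5 and its proof, the first case gives total variation, and the second requires $k=4$. □

The earth mover's distance on four or more points of a line is not additive, because some three of the points are unequally spaced, contrary to Lemma 5.1.

### C. Convex Distortions

Friedlander and Gupta also allow general convex distortions. Even distortions that vanish only at the origin give no further examples.

**Theorem 6.3 (Convex Distortion):** Replace the norm in (1) by an even convex function $\Delta:\mathbb R^m\to\mathbb R$ with $\Delta(0)=0$ and $\Delta(v)>0$ for $v\ne0$. Then (2) holds for all positive priors, all strictly feasible $b$, and all $\sigma,\tau>0$ if and only if

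$$\Delta(Aw-A\hat w)=D(w-\hat w)\qquad\text{for all pmfs } w,\hat w,$$

where $D$ is a positive multiple of one of Types I–V.

*Proof:* Only necessity needs proof. Put $F(r)=\Delta(Ar)$ on $\mathbb R^k_0$. Let $D$ be the support function of the symmetric set $\partial F(0)$, so that $D$ is a seminorm and $D\le F$.

Fix positive pmfs $w,\hat w$, set $b=A\hat w$, and take $g\in\partial F(w-\hat w)$. For $q\propto we^{\sigma g}$, condition (3) gives $U_\sigma q=w$. Write $w_\tau=U_\tau w\propto we^{-\tau g'}$. By (2) and (3),

$$\frac{\sigma g+\tau g'}{\sigma+\tau}\in\partial F(w_\tau-\hat w).$$

Letting $\sigma\to\infty$ gives $g\in\partial F(w_\tau-\hat w)$.

As $\tau\to\infty$, comparison with $\hat w$ in the objective gives $F(w_\tau-\hat w)\to0$. Any limit point $r$ of $w_\tau-\hat w$ thus has $Ar=0$, and $g\in\partial F(r)=\partial F(0)$. Since $g$ is a subgradient at both $0$ and $w-\hat w$,

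$$F(w-\hat w)=g^T(w-\hat w)\le D(w-\hat w).$$

Hence $F=D$ on differences of positive pmfs, and by continuity on all differences of pmfs. Theorem 2.2 now applies to $D$. □
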